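# Only Linear Update Rules Avoid the Surge in Optimal Learning Rate and Batch Size Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

For SGD, the learning rate that maximizes the expected one-step loss improvement grows with the batch size. Li et al. found that for sign-based updates it can rise and then fall, and called this the surge phenomenon. In this paper, we ask which update rules are free of the surge. First, we prove that in dimension at least three the only such rules are linear, that is, SGD with a fixed preconditioner. No continuity or coordinatewise structure is assumed, so the result covers normalization, clipping, sparsification and the orthogonalization in Muon. Second, we show that with independent gradient coordinates the peak can exceed the full-batch learning rate by a factor proportional to the dimension $d$. For the sign update the sharp factor is $d$. Third, we classify the locally Lipschitz rules for which a tuned mini-batch step never beats the tuned full-batch step. Besides the linear rules, these are radial rescalings of the preconditioned gradient, limited by a sharp exponent: $g/|g|^c$ qualifies exactly when $0\le c\le 2/3$.

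## 1 Introduction

A larger batch gives a more accurate gradient, and the usual advice is to take a longer step with it. McCandlish et al. [1] justified this advice for SGD. Maximizing the expected improvement of a quadratic model of the loss, they obtained

$$\epsilon_{opt}(B)=\frac{\epsilon_{max}}{1+\mathcal B_{noise}/B},\tag{1}$$

which increases with the batch size $B$. Li et al. [2] made the same calculation for the sign of the gradient, as a proxy for Adam [3, 4]. For independent Gaussian coordinates and batches that are not too large, they derived

$$\epsilon_{opt}(B)\approx\frac{\epsilon_{max}}{\frac12\left(\sqrt{\mathcal B_{noise}/B}+\sqrt{B/\mathcal B_{noise}}\right)},\tag{2}$$

provided that their constant $\mathcal B_{noise}$ is positive. This curve has a peak, which they also observed in training.

Eq 1 and Eq 2 describe two update rules, and they leave open what separates the two behaviors. The sign is discontinuous, it saturates, and it acts on each coordinate separately. One might hope to remove the surge by giving up one of these features, or by designing a new nonlinearity for the purpose.

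In this paper, we show that this is impossible. We let the update be an arbitrary descent direction $\phi(g)$ computed from the mini-batch gradient $g\in\mathbb R^d$, with $d\ge3$, and prove that

$$\epsilon_{opt}(B)\text{ is nondecreasing on every problem}\iff\phi(g)=Ag\text{ almost everywhere}.\tag{3}$$

Thus Eq 1 is the only monotone scaling law that such a rule can obey on all problems. The reason is geometric. A rule without surges must send lines of gradients into planes through the origin, which brings it under the fundamental theorem of projective geometry. A Liouville-type argument then removes the remaining scalar factor.

We also ask the corresponding question about the loss improvement. Both [1] and [2] arrive at the law $\Delta L_{opt}(B)=\Delta L_{max}/(1+\mathcal B_{noise}/B)$, exactly for SGD and approximately for the sign. Under this law, gradient noise never helps. We find that this property does allow some nonlinearity, and we determine how much.

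## 2 Theorems

### 2.1 Update Rules and Optimal Learning Rate

Write $\Omega=\mathbb R^d\setminus\{0\}$. An **update rule** is a Borel map $\phi:\mathbb R^d\to\mathbb R^d$, bounded in norm by a polynomial in $|g|$, such that

$$F(g):=g\cdot\phi(g)$$

has a positive lower bound on each compact subset of $\Omega$. This condition says that $-\phi(g)$ is a descent direction for the gradient $g$. Appendix A lists examples.

A **problem** consists of a true gradient $\mu\in\Omega$, a per-sample covariance $\Sigma\succ0$ and a Hessian $H\succ0$. At batch size $B\in\{1,2,\dots\}$ the parameters move by $-\epsilon V$, where

$$V=\phi(G_{est}),\qquad G_{est}\sim\mathcal N(\mu,\Sigma/B).$$

As in [1, 2], we maximize the expected improvement $\epsilon\,\mu\cdot\mathbb EV-\frac12\epsilon^2\,\mathbb E[V^THV]$ over $\epsilon\ge0$. This gives

$$\epsilon_{opt}(B)=\frac{(\mu\cdot\mathbb EV)_+}{\mathbb E[V^THV]},\qquad\Delta L_{opt}(B)=\frac{(\mu\cdot\mathbb EV)_+^2}{2\,\mathbb E[V^THV]}.\tag{4}$$

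Every problem arises from a quadratic loss with Gaussian data, for which Eq 4 is exact.

If $\mu$ is a Lebesgue point of $\phi$, both quantities converge as $B\to\infty$ to the values given by $V=\phi(\mu)$. We denote these full-batch values by $\epsilon_{opt}(\infty)$ and $\Delta L_{opt}(\infty)$. Statements involving them refer to such $\mu$, which include almost every point and every point of continuity.

Our first lemma shows how nonlinearity produces a surge.

**Lemma 1.** *Suppose that $\phi$ is $C^2$ near $\mu$ and that, for some direction $u$,*
$$\partial_u^2\phi(\mu)\notin\operatorname{span}\{\phi(\mu),\partial_u\phi(\mu)\}.$$
*Then there are problems on which $\epsilon_{opt}(1)/\epsilon_{opt}(\infty)$ and $\Delta L_{opt}(1)/\Delta L_{opt}(\infty)$ are both arbitrarily close to $3/2$.*

The proof is in Appendix B. Noise along $u$ shifts the mean update in a direction in which it causes no first-order fluctuation. For a suitable Hessian, the shift lowers the curvature term in Eq 4. The factor $3/2$ does not depend on how weak the nonlinearity is.

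Lemma 1 says nothing about the sign, normalization or norm clipping, because they never satisfy its hypothesis. Our main theorem treats all rules at once.

**Theorem 2.** *Let $d\ge3$. For an update rule $\phi$, the following are equivalent.*

1. *On every problem, $\epsilon_{opt}(B)$ is nondecreasing in $B$.*
2. *On every problem, $\epsilon_{opt}(B)\le\epsilon_{opt}(\infty)$ for all $B$.*
3. *There is a matrix $A$ such that $\phi(g)=Ag$ for almost every $g$.*

The proof is in Appendix D, using the lemmas of Appendix C.

Every nonlinear rule therefore has a problem on which the optimal learning rate overshoots its limit and comes back down. If the rule is odd and $\liminf_{|g|\to\infty}|\phi(g)|>0$, the problem can be chosen so that

$$\epsilon_{opt}(1)<\epsilon_{opt}(\infty)<\epsilon_{opt}(B)\quad\text{for some }B.\tag{5}$$

The curve then shows both the rise and the fall (Appendix A).

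### 2.2 Height of the Surge

We next restrict to diagonal $\Sigma$, as in [2], and allow the optimizer to have memory. Following Appendix A of [2], we write the update in terms of $k$ past mini-batch gradients:

$$V_i=\Phi\big(G_{est,i}^{(1)},\dots,G_{est,i}^{(k)}\big).$$

We take the batches to be independent and drawn at the same parameters. The function $\Phi$ is Borel with polynomial growth, and Eq 4 is unchanged.

**Theorem 3.**

*(a) Suppose that $\Phi$ is continuous and positive at $(a,\dots,a)$ for some $a>0$. Suppose also that noise changes the mean update: for some $s>0$,*
$$\mathbb E\,\Phi(a+sZ_1,\dots,a+sZ_k)\ne\Phi(a,\dots,a),$$
*where the $Z_j$ are independent standard normals. Then there is $c>0$ such that, for all large $d$, some problem with diagonal $\Sigma$ has*
$$\epsilon_{opt}(1)\ge c\,d\;\epsilon_{opt}(\infty).$$
*This applies to Adam for all $k\ge1$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon_{Adam}\ge0$.*

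*(b) For $V=\operatorname{sign}(G_{est})$, the supremum of $\epsilon_{opt}(B)/\epsilon_{opt}(\infty)$ over all $B$ and all problems with diagonal $\Sigma$ equals $d$.*

The proof is in Appendix E.

### 2.3 Gradient Noise and Loss Improvement

A surge changes how the learning rate should be tuned, but it need not make the larger batch worse after tuning. The next theorem identifies the rules for which the full batch is always best.

**Theorem 4.** *Let $d\ge3$, and let $\phi$ be an update rule that is locally Lipschitz on $\Omega$. Then*
$$\Delta L_{opt}(B)\le\Delta L_{opt}(\infty)\quad\text{for every problem and every }B\tag{6}$$
*if and only if one of the following holds on $\Omega$.*

1. *The rule is linear.*
2. *The rule is $\phi(g)=h\big(\sqrt{g^TAg}\,\big)Ag$, where $A$ is symmetric positive definite, $h$ is positive, and*
$$h(r)\text{ is nonincreasing},\qquad r^{2/3}h(r)\text{ is nondecreasing}.\tag{7}$$

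*For these rules, Eq 6 also holds for any symmetric noise with a density and finite variance.*

The proof is in Appendix F.

### 2.4 Summary

In dimension at least three, our analysis gives three conclusions.

1. Every nonlinear update rule surges on some problem.
2. For sign descent and Adam, the height of the surge can be proportional to the number of parameters.
3. A locally Lipschitz rule that never benefits from noise can divide the preconditioned gradient by at most the $2/3$ power of its length.

## 3 Examples

**Normalized SGD and Muon.** The proof of Theorem 2 uses very anisotropic problems, but familiar rules surge on mild ones. Take

$$\Sigma=I,\qquad H=I+(\kappa-1)\mu\mu^T/|\mu|^2,\qquad\kappa\ge1.$$

Consider normalized SGD with $|\mu|=1$ and $d\ge2$, or the polar factor used by Muon [5] on $n\times n$ matrices with $\mu=I_n$ and $n\ge2$. In both cases $\phi(\mu)=\mu$ and $|V|=|\mu|$ almost surely. With $Y=|V-\mu|^2/(2|\mu|^2)$, Eq 4 becomes

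$$\epsilon_{opt}(B)=\frac{(1-\mathbb EY)_+}{1+(\kappa-1)\,\mathbb E(1-Y)^2},\qquad\epsilon_{opt}(\infty)=\frac1\kappa.$$

The first value exceeds the second exactly when $(\kappa-2)\mathbb EY>(\kappa-1)\mathbb EY^2$. Both maps are bounded, and both are smooth with nonzero derivative at $\mu$. Hence $\mathbb EY\asymp B^{-1}$ and $\mathbb EY^2=O(B^{-2})$. The learning rate therefore overshoots its limit if and only if $\kappa>2$.

**Clipping.** By Theorem 4, normalized SGD and norm clipping, $\min\{1,\tau/|g|\}\,g$, each have problems on which a mini-batch beats the full batch. So does every bounded locally Lipschitz rule, since Eq 7 forces growth of order at least $|g|^{1/3}$. The softer clipping

$$\phi(g)=\min\{1,(\tau/|g|)^{2/3}\}\,g$$

satisfies Eq 6 on every problem, and the exponent cannot be increased. By Theorem 2, this rule still surges.

## 4 Discussion

The surge is a consequence of nonlinearity itself. Smoothing the sign or making the update rotation invariant changes the problems on which it appears, but some such problems always remain. A monotone prescription for the one-step optimal learning rate of a nonlinear rule must therefore rest on assumptions about the curvature or the noise.

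Our theorems concern the one-step criterion of [1, 2] and quantify over all problems. They do not say how often surges occur along a training run, and we report no training experiments. Theorem 2 is false for $d=1$, where the sign has an increasing optimal learning rate. We leave $d=2$ open. Theorem 4 compares each batch with the full batch, and we have not determined which of its nonlinear rules make $\Delta L_{opt}$ monotone between all pairs of finite batch sizes.

## 5 Related Work

The closest work is Li et al. [2], from which we take the phenomenon and, through [1], the model. Balles and Hennig [4] earlier compared sign and gradient updates on stochastic quadratics. Su [6] extended the calculation of [2] to softened signs, momentum and Muon using mean-field approximations.

Other studies derive batch size scaling for particular optimizers from noisy quadratic dynamics [7], stochastic differential equations [8] and high-dimensional limits [9]. Naganuma et al. [10] obtain increasing learning rates for sign and spectral descent by optimizing a lower bound with isotropic curvature. Dang et al. [11] find that none of the scaling rules they test for Muon works across their training settings. For general nonlinear maps, Xie [12] shows that the update has at least the covariance of an affine update with the same local mean response. That comparison is made at a fixed noise level. To our knowledge, no earlier work classifies update rules by their dependence on the batch size.

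The ability of noise to improve a nonlinear system is familiar from stochastic resonance [13]. Our proofs use the fundamental theorem of projective geometry [14]. Step 3 of Appendix D adapts a standard device for elliptic systems with quadratic gradient growth, in which the squared distance to a nearby point is shown to be subharmonic [15].

## 6 Conclusion

In dimension at least three, preconditioned SGD is the only update rule whose optimal learning rate never decreases with the batch size. The surge of Adam-style updates can be as high as a constant multiple of the dimension. Asking instead that the full batch give the best loss improvement admits one further family of locally Lipschitz rules, the partial normalizations with exponent at most $2/3$.

## Appendix A: Update Rules of Common Optimizers

For the sign, normalization and the polar factor, $F(g)$ is the $\ell_1$, Euclidean and nuclear norm of $g$, respectively. These maps are therefore update rules. So are clipping, top-$k$ sparsification, and RMSprop with its past second moments held fixed.

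Momentum applied before $\phi$ is also covered when the parameters are held fixed. A weighted average of independent mini-batch gradients is Gaussian with mean $\mu$, so the averaging only multiplies $\Sigma$ by a constant.

To obtain Eq 5, let $\phi$ be odd with $\liminf_{|g|\to\infty}|\phi(g)|>0$, and allow real $B>0$. Let $\pi_\pm$ be the densities of $\mathcal N(\pm\mu,\Sigma/B)$. Then $2\mathbb EV=\int\phi\,(\pi_+-\pi_-)$, and Cauchy–Schwarz gives

$$2|\mathbb EV|^2\le\mathbb E|V|^2\,\|\pi_+-\pi_-\|_1.\tag{8}$$

As $B\to0$, the last factor tends to zero while $\mathbb E|V|^2$ stays bounded below. Hence $\epsilon_{opt}(B)\to0$. Now take a problem that violates statement 2 of Theorem 2, and multiply $\Sigma$ by a large integer $K$. The curve becomes $B\mapsto\epsilon_{opt}(B/K)$, which satisfies Eq 5.

## Appendix B: Proof of Lemma 1

*Proof.* Choose $w$ orthogonal to $\phi(\mu)$ and $\partial_u\phi(\mu)$, with $w\cdot\partial_u^2\phi(\mu)=2$. For small $s>0$, set

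$$v=\frac{\mu}{F(\mu)}-\frac{w}{3s^2},\qquad H=vv^T+sI,\qquad\Sigma=s^2uu^T+s^6I.$$

At $B=1$ we may write $G_{est}=\mu+sZu+s^3Z'$, with $Z$ and $Z'$ independent standard Gaussians in $\mathbb R$ and $\mathbb R^d$. Taylor's theorem and the Gaussian tail bound give $v\cdot V\to1-Z^2/3$ in $L^2$ as $s\to0$. Therefore

$$\mathbb E[V^THV]\to\mathbb E(1-Z^2/3)^2=\tfrac23,\qquad\phi(\mu)^TH\phi(\mu)\to1,\qquad\mu\cdot\mathbb EV\to F(\mu).$$

Both ratios tend to $3/2$ by Eq 4. ∎

## Appendix C: Two Auxiliary Lemmas

From now on $Z$ is a standard normal variable. Given a unit vector $u$, write $P_sf(x)=\mathbb Ef(x+sZu)$. In one variable, put

$$Q_sf=s^{-2}\int_0^{s^2}P_{\sqrt\tau}f\,d\tau.$$

This is convolution with a probability density of scale $s$ with Gaussian tails. For continuous $f$ of polynomial growth, the heat equation gives

$$2s^{-2}(P_sf-f)=(Q_sf)''\longrightarrow f''\qquad(s\to0)\tag{9}$$

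as distributions. If $f''$ is a locally finite measure, the convergence also holds against continuous compactly supported functions. Constants denoted by $C$ may change from line to line, but do not depend on $s$ or $u$.

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R$ be Borel with polynomial growth, let $U$ be an open ball, and let $0<\alpha\le1$. Suppose that, for every unit $u$ and $0<s\le1$,*
$$P_sf\ge f-Cs^\alpha\quad\text{almost everywhere in }U.$$
*Then $f$ agrees almost everywhere in $U$ with a locally Hölder function of exponent $\alpha/2$.*

*Proof.* Setting $f$ to zero outside $U$ and then mollifying preserves the hypothesis on any smaller concentric ball, with a uniform constant. By restriction to lines and the Arzelà–Ascoli theorem, it suffices to treat a smooth $f:\mathbb R\to[-M,M]$ that satisfies the hypothesis on $[-4r,4r]$. We bound its Hölder seminorm on $[-2r,2r]$ in terms of $M,C,r,\alpha$.

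By Eq 9, $(Q_sf)''\ge-2Cs^{\alpha-2}$ on $[-4r,4r]$. For $|t|\le3r$ and $0<y\le r$, Taylor's formula at $t\pm y$ gives

$$|(Q_sf)'(t)|\le2M/y+Cs^{\alpha-2}y.$$

Taking $y=rs^{1-\alpha/2}$ yields $|(Q_sf)'|\le Cs^{\alpha/2-1}$ on $[-3r,3r]$. Since convolutions commute,

$$Q_sf-Q_{s/2}f=(I-Q_{s/2})Q_sf-(I-Q_s)Q_{s/2}f=O(s^{\alpha/2})$$

on $[-2r,2r]$. Summing over dyadic scales gives $|f-Q_sf|\le Cs^{\alpha/2}$ there. Combining this with the derivative bound at $s=|t-t'|\le1$ gives $|f(t)-f(t')|\le C|t-t'|^{\alpha/2}$. ∎

For a line $g(t)=x_0+tu$ that misses the origin, we write

$$p(t)=\phi(g(t)),\qquad W=p\wedge p',\qquad\gamma=\frac{g\cdot p'}{F(g)}.$$

**Lemma 6.** *Let $d\ge3$, and let $\phi$ be an update rule that is continuous on $\Omega$. Suppose that on every line missing the origin, $p$ is locally Lipschitz and $W$ has a locally absolutely continuous version with $W'=\beta W$, for a locally integrable scalar function $\beta$. Then on $\Omega$,*
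$$\phi(g)=\lambda(g)Ag,$$
*where $\lambda$ is positive and continuous and $g\cdot Ag>0$. Moreover, on each such line, almost everywhere,*
$$W\ne0,\qquad\beta=2\ell,\qquad\gamma=\ell+\eta,\qquad\text{where }\ \ell=\frac{\lambda'}{\lambda},\quad\eta=\frac{g\cdot Au}{g\cdot Ag}.\tag{10}$$

*Proof.* On each such line, $W(t)=\exp(\int_0^t\beta)\,W(0)$. If $W(0)=0$, the direction of $p$ is constant. Otherwise $p$ stays in the plane determined by $W(0)$, and its polar angle in that plane is strictly monotone.

Fix $v\ne0$, and put $f=v\cdot\phi$ and $\mathcal Z=\{g\in\Omega:f(g)=0\}$. We obtain the following alternative.

> **(L)** On a line missing the origin, either $f$ vanishes identically or its zeros are isolated. In the second case, $f$ changes sign at each zero, and $\phi$ points in opposite directions at consecutive zeros.

Also, $f$ has no zero on $\mathbb Rv\setminus\{0\}$, because $F>0$.

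*The set $\mathcal Z$ is locally a hyperplane.* Let $z\in\mathcal Z$, and choose a ball $U\subset\Omega$ around $z$ on which $z\cdot\phi>0$. Then $\phi$ takes no two opposite directions in $U$. By (L), a line that misses the origin and meets $\mathcal Z\cap U$ twice lies in $\mathcal Z$.

The line through $z$ and $v$ misses the origin and does not lie in $\mathcal Z$, so $f$ changes sign along it at $z$. Take a thin cylinder in $U$ around a short piece of this line, such that $f$ has opposite signs on its two ends and the lines containing its fibers miss the origin. Each fiber contains exactly one zero. Within the cylinder, $\mathcal Z$ is thus the graph of a continuous function over a ball of dimension $d-1$.

The chord between two points of this graph lies in the graph, unless the points are collinear with the origin. For a fixed first point, the exceptional second points lie over a line in the base. This line is nowhere dense because $d-1\ge2$. By continuity every chord lies in the graph, so the function is affine.

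*The set $\mathcal Z$ is a single hyperplane through the origin, with the origin removed.* Suppose that $\mathcal Z$ agrees near $z$ with the hyperplane $\Pi$. By (L), it contains every line in $\Pi$ through $z$ that misses the origin. It is closed in $\Omega$, so it contains $\Pi\setminus\{0\}$.

Hence $\mathcal Z$ is a union of hyperplanes, with the origin removed. By the local description, no two of them meet in $\Omega$. Since $d\ge3$, they are parallel.

For small $w\ne0$ orthogonal to $v$, we have $f(w-v)<0<f(w+v)$. The segment between these points meets one of the hyperplanes without lying in it. All the hyperplanes are therefore transverse to $v$ and meet $\mathbb Rv$. They can do so only at the origin, so there is exactly one. Call it $\Pi_v$.

*Projective geometry.* We have shown that $v\perp\phi(g)$ if and only if $g\in\Pi_v$. Since each $\Pi_v$ is a linear subspace, for $a,b,g\in\Omega$,

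$$g\in\operatorname{span}\{a,b\}\implies\phi(g)\in\operatorname{span}\{\phi(a),\phi(b)\}.$$

Thus $\phi$ induces a continuous map of $\mathbb{RP}^{d-1}$ to itself that sends lines into lines.

This map is injective. Otherwise $\phi$ would be parallel to one vector $e$ throughout a two-dimensional subspace, and a nonzero $g\perp e$ in that subspace would have $F(g)=0$. By invariance of domain, a continuous injection between compact connected manifolds of the same dimension without boundary is onto. The map is therefore a bijection that sends lines onto lines.

The fundamental theorem of projective geometry [14] states that such a bijection of a real projective space of dimension at least two is induced by an invertible linear map $A$. Hence $\phi=\lambda Ag$, with $\lambda$ continuous and nowhere zero. As $\Omega$ is connected, we may take $\lambda>0$, and then $g\cdot Ag>0$.

Finally, along a line we have $W=\lambda^2\,Ax_0\wedge Au$ and $p'=\ell p+\lambda Au$. These identities give Eq 10. ∎

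## Appendix D: Proof of Theorem 2

*Proof.* If $\phi(g)=Ag$ almost everywhere, then

$$\epsilon_{opt}(B)=\frac{\mu\cdot A\mu}{\mu^TA^THA\mu+\operatorname{tr}(A^THA\Sigma)/B},$$

so statement 3 implies statement 1. Statement 1 implies statement 2 by taking a limit. We now assume statement 2 and prove statement 3.

**Step 1: noise along a line.** Apply statement 2 with $B=1$, $\mu=x$, $\Sigma=s^2uu^T+\rho I$ and $H=vv^T+\rho I$. As functions of $x$, the moments $\mathbb EV$ and $\mathbb EVV^T$ are Gaussian mollifications of $P_s\phi$ and $P_s(\phi\phi^T)$. They converge to these almost everywhere as $\rho\to0$.

Write $Y=x+sZu$ and $T=x\cdot\phi(Y)/F(x)$. For each $s$ and $u$, we obtain for almost every $x$ that

$$\mathbb E(v\cdot\phi(Y))^2\ge(v\cdot\phi(x))^2\,\mathbb ET\qquad\text{for all }v.\tag{11}$$

The choice $v=x$ gives

$$\mathbb E[T(T-1)]\ge0.\tag{12}$$

**Step 2: continuity.** Let $x$ range over a ball with closure in $\Omega$, let $s\le1$, and put $R=F(Y)/F(x)$. Since $|T-R|\le s|Z||\phi(Y)|/F(x)$, Eq 12 gives $\mathbb E[R(R-1)]\ge-Cs$.

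There is $r_0\in(0,1)$ such that $R\ge r_0$ whenever $Y$ lies in a slightly larger ball. The complementary event contributes $O(s)$ to the expectation of any fixed polynomial in $R$. Choose an integer $k\ge1/(r_0(1-r_0))\ge4$. Then

$$r^k-1\ge k\,r(r-1)\qquad(r\ge r_0).$$

Indeed, for $r\ge1$ the AM–GM inequality gives $\sum_{j=0}^{k-1}r^j\ge kr$. On $[r_0,1]$, the convex function $\sum_{j=0}^{k-1}r^j-kr$ is nonpositive at both endpoints, and hence throughout. Multiplying by $r-1$ proves the inequality in both cases.

It follows that $P_s(F^k)\ge F^k-Cs$ almost everywhere on the ball. By Lemma 5 and the lower bound on $F$, the function $F$ has a version on $\Omega$ that is locally Hölder with exponent $1/2$. Therefore $\mathbb ET\ge1-Cs^{1/2}$ almost everywhere on the ball. Eq 11 now gives

$$P_sq\ge q-Cs^{1/2},\qquad q=(v\cdot\phi)^2.$$

A second use of Lemma 5 shows that each such $q$, and hence $\phi\phi^T$, has a continuous version on $\Omega$. So does $\phi(x)=\phi(x)\phi(x)^Tx/F(x)$.

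Replace $\phi$ by this version. By Fubini's theorem, Eq 11 still holds almost everywhere. By dominated convergence, it then holds for every $x\in\Omega$ and all $s,u,v$.

**Step 3: second derivatives are measures.** Fix a line missing the origin, and write $\delta p=p(t+sZ)-p(t)$. Since $T-1=g\cdot\delta p/F$, Eq 12 gives, locally uniformly in $t$,

$$\mathbb ET-1\ge-\mathbb E(T-1)^2\ge-C\,\mathbb E|\delta p|^2.$$

Given $t_0$, choose an orthonormal basis in which all coordinates of $p(t_0)$ are positive. With $v$ the $i$-th basis vector, Eq 11 reads $2p_i\,\mathbb E\delta p_i+\mathbb E(\delta p_i)^2\ge p_i^2(\mathbb ET-1)$. Hence there is $C_1>0$ such that, near $t_0$,

$$\mathbb E\,\delta p_i\ge-C_1\mathbb E|\delta p|^2\qquad(1\le i\le d).$$

Set $\theta=1/(8dC_1)$, $c_i=p_i(t_0)-\theta$ and $\Psi=\sum_i(p_i-c_i)^2$. On a smaller interval around $t_0$ we have $0\le p_i-c_i\le2\theta$, and so

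$$P_s\Psi-\Psi=\mathbb E|\delta p|^2+2\sum_i(p_i-c_i)\,\mathbb E\,\delta p_i\ge\tfrac12\mathbb E|\delta p|^2.$$

Both $\Psi$ and $p_i+2C_1\Psi$ therefore satisfy $P_sf\ge f$ on this interval, and they are convex there by Eq 9. Each $p_i$ is thus locally a difference of convex functions. In particular, $p$ is locally Lipschitz and $p''$ is a locally finite measure.

**Step 4: lines go into planes.** With $q=(v\cdot p)^2$, Eq 11 says that $P_sq-q\ge q\,g\cdot(P_sp-p)/F$. By Eq 9,

$$q''\ge q\,\nu\quad\text{as measures},\qquad\nu:=g\cdot p''/F.$$

Define the function $n=p'-\gamma p$ and the vector measure $m=p''-p\,\nu$. Both are orthogonal to $g$. Expanding $q''$ gives

$$(v\cdot p)^2\nu+2(v\cdot p)(v\cdot m)+2(v\cdot p')^2dt\ge0.$$

Separate the singular and absolutely continuous parts, and pass to densities. Using a countable dense set of vectors $v$, we see that almost everywhere the resulting inequalities hold for all $v$ at once. At each such point, take $v=g/F+w$ with $w\perp p$.

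For the singular part this gives $\nu_{sing}+2w\cdot m_{sing}\ge0$ for all $w\perp p$. Thus $\nu_{sing}\ge0$, and $m_{sing}$ is parallel to $p$. As $g\cdot m=0$ and $g\cdot p>0$, we get $m_{sing}=0$. We identify $m$ with its density.

For the absolutely continuous part we get

$$\nu_{ac}+2w\cdot m+2(\gamma+w\cdot n)^2\ge0\qquad(w\perp p).$$

Taking $w$ orthogonal to $n$ as well shows that $m\in\operatorname{span}\{p,n\}$. Pairing with $g$ then gives $m=\beta n$ for a scalar $\beta$, which we set to zero where $n=0$.

Where $n\ne0$, it is independent of $p$, so $w\cdot n$ takes every real value. Minimizing over this value gives

$$\nu_{ac}\ge2\beta\gamma+\tfrac12\beta^2.\tag{13}$$

Hence $\beta^2\le4|\nu_{ac}|+16\gamma^2$ almost everywhere, and $\beta$ is locally integrable. Moreover,

$$W'=p\wedge p''=p\wedge m=\beta W.$$

Lemma 6 applies, so $\phi=\lambda Ag$.

**Step 5: the scalar factor is constant.** Along a line missing the origin, $\lambda=F/(g\cdot Ag)$ is locally Lipschitz and $\lambda''$ is a measure. From $p''=\lambda''Ag+2\lambda'Au\,dt$ we find $\nu=\lambda''/\lambda+2\ell\eta\,dt$. Eq 10, Eq 13 and $\nu_{sing}\ge0$ give

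$$\lambda''/\lambda\ge(6\ell^2+2\ell\eta)\,dt.$$

For $\omega=\lambda^{-5}$, this is $\omega''\le2\eta\,\omega'\,dt$. Put $J(t)=\exp(2\int_0^t\eta)$. Then $\omega'/J$ is nonincreasing, so $\omega$ is a concave function of $y=\int_0^tJ$.

Since $t\eta(t)\to1$ as $|t|\to\infty$, the function $J$ is bounded below, and $y$ ranges over all of $\mathbb R$. A positive concave function on $\mathbb R$ is constant. Thus $\lambda$ is constant on every line missing the origin, and therefore on $\Omega$. ∎

## Appendix E: Proof of Theorem 3

*Proof of (a).* Let $f=\Phi(a,\dots,a)$. Let $m\ne f$ and $\sigma^2$ be the mean and variance of $\Phi(a+sZ_1,\dots,a+sZ_k)$. Continuity at $(a,\dots,a)$ and $m\ne f$ imply $\sigma>0$.

Fix $\theta\in(0,\frac12]$ with $\theta|1-m/f|\le\frac12$, and put $n=\lfloor\theta d\rfloor$. Take $\mu=(a,\dots,a)$. Give the first $n$ coordinates variance $s^2$ and the others variance $\rho$. Let $H=vv^T+\rho I$, where

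$$v\cdot x=\frac1n\sum_{i\le n}x_i-\frac mf\,x_d.$$

At $B=1$, as $\rho\to0$,

$$\mu\cdot\mathbb EV\to a\big(nm+(d-n)f\big)\ge\tfrac12afd,\qquad\mathbb E[V^THV]\to\sigma^2/n.$$

The corresponding full-batch limits are $afd$ and $(f-m)^2$. The ratio $\epsilon_{opt}(1)/\epsilon_{opt}(\infty)$ therefore has a limit of at least $n(f-m)^2/(2\sigma^2)$, which proves the bound.

For Adam,

$$\Phi(x)=\frac{\sum_ja_jx_j}{\sqrt{\sum_jb_jx_j^2}+\epsilon_{Adam}},\qquad\Phi(0)=0,$$

where $(a_j)$ and $(b_j)$ are probability vectors and all $b_j>0$. This function is odd and bounded, and it is continuous and positive at $(1,\dots,1)$. By the argument for Eq 8, its noisy mean tends to zero as $s\to\infty$. The hypothesis holds for large $s$.

*Proof of (b).* The Lebesgue points of the sign are the points with no zero coordinate. After reflecting coordinates, assume that all $\mu_i>0$. Put $\mathcal E_i=\mathbb EV_i\in(0,1)$.

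We can generate $V$ as follows. Put each $i$ in a random set $S$ independently with probability $\mathcal E_i$. Set $V_i=1$ on $S$, and use independent fair signs elsewhere. For every $v$,

$$\mathbb E[(v\cdot V)^2\mid S]=\Big(\sum_{i\in S}v_i\Big)^2+\sum_{i\notin S}v_i^2\ge\frac1d\Big(\sum_iv_i\Big)^2,$$

by Cauchy–Schwarz with at most $d$ terms. Writing $H$ as a sum of matrices $vv^T$ gives $\mathbb E[V^THV]\ge\mathbf 1^TH\mathbf 1/d$. Also $\mu\cdot\mathbb EV\le\mu\cdot\mathbf 1$, so the ratio is at most $d$.

For sharpness, take

$$\mu=(1,\rho,\dots,\rho),\qquad\Sigma=\operatorname{diag}(\rho,1,\dots,1),\qquad H=\mathbf 1\mathbf 1^T+\rho I.$$

As $\rho\to0$, we have $\epsilon_{opt}(1)\to1/d$ and $\epsilon_{opt}(\infty)\to1/d^2$. ∎

## Appendix F: Proof of Theorem 4

*Proof of sufficiency.* For a linear rule, noise leaves $\mathbb EV$ unchanged and increases $\mathbb E[V^THV]$, so Eq 6 holds.

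For the second family, the substitutions $g\mapsto A^{1/2}g$ and $H\mapsto A^{1/2}HA^{1/2}$ reduce the claim to $A=I$. Write $G_{est}=\mu+\xi$, and pair $a=\mu+\xi$ with $b=\mu-\xi$. Both are nonzero almost surely. With $|y|_H^2=y^THy$, put

$$N=\tfrac12\mu\cdot\big(\phi(a)+\phi(b)\big),\qquad D=\tfrac12\big(|\phi(a)|_H^2+|\phi(b)|_H^2\big).$$

By symmetry of the noise, $\mathbb EN=\mu\cdot\mathbb EV$ and $\mathbb ED=\mathbb E[V^THV]$.

Label the pair so that $|a|\ge|b|$, and write $h(|a|)=h_0$ and $h(|b|)=x^2h_0$ with $x>0$. Eq 7 gives $1\le x^3\le|a|/|b|$. Hence

$$t:=\frac{|a|^2-|b|^2}{|a+b|^2}\ge\frac{|a|-|b|}{|a|+|b|}\ge\frac{x^3-1}{x^3+1}.$$

We have $\mu\cdot a=|\mu|^2(1+t)$ and $\mu\cdot b=|\mu|^2(1-t)$. Since $x\ge1$, it follows that

$$N=\frac{h_0|\mu|^2}{2}\big[(1+t)+x^2(1-t)\big]\le h_0|\mu|^2\,\frac{x^2}{x^2-x+1}.$$

The triangle inequality and Cauchy–Schwarz give

$$|\mu|_H\le\tfrac12\big(|a|_H+|b|_H\big)\le\frac{\sqrt D}{h_0x^2}\sqrt{\frac{x^4+1}{2}}.$$

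Now use the identity

$$2(x^2-x+1)^2=x^4+1+(x-1)^4.$$

Together with the two bounds, it yields $N|\mu|_H\le|\mu|^2\sqrt D$. Taking expectations and applying Jensen's inequality gives

$$\Delta L_{opt}(B)\le\frac{|\mu|^4}{2|\mu|_H^2}=\Delta L_{opt}(\infty).$$

*Proof of necessity.* We proceed in three steps.

**Step 1: lines go into planes.** Fix a line missing the origin, and keep the notation of Appendix D. Letting $\rho\to0$ as in Step 1 there, now by dominated convergence, Eq 6 gives

$$\mathbb E\big(v\cdot p(t+sZ)\big)^2\ge(v\cdot p(t))^2\,(\mathbb ET)_+^2.$$

For small $s$ we have $\mathbb ET>0$, locally uniformly in $t$. Take $v=g/F+w$ with $w\perp p(t)$, and put $S=w\cdot\delta p$. Then $\operatorname{Var}T+2\mathbb E[TS]+\mathbb ES^2\ge0$. Since $w$ can be multiplied by any real number,

$$(\mathbb E[TS])^2\le\operatorname{Var}(T)\,\mathbb ES^2.\tag{14}$$

By Eq 14 and the Lipschitz property,

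$$\mathbb ES=\mathbb E[TS]-\mathbb E[(T-1)S]=O(s^2|w|).$$

Thus $p\wedge(Q_sp)''$ is locally bounded, uniformly in small $s$, by Eq 9. Also,

$$p\wedge(Q_sp)''=\big(p\wedge(Q_sp)'\big)'-p'\wedge(Q_sp)'\longrightarrow W'$$

as distributions. Hence $W$ is locally Lipschitz.

Write $p=re$ with $r=|p|$. As $e\wedge e'=W/r^2$ and $e\perp e'$, the derivative $e'$ is locally Lipschitz. At almost every $t$, both $r'$ and $e''$ exist. At such a point put $b=2r'e'+re''$, so that $W'=p\wedge b$. For $w\perp p(t)$,

$$w\cdot p(t+y)=y\,w\cdot p'+\tfrac12y^2\,w\cdot b+o(y^2),\qquad\frac{g(t)\cdot p(t+y)}{F(g(t))}=1+\gamma y+o(y).$$

Substitute these expansions in Eq 14, divide by $s^4$ and let $s\to0$. This gives

$$|w\cdot b+2\gamma\,w\cdot p'|\le2|\gamma|\,|w\cdot p'|\qquad(w\perp p).$$

Therefore $b\in\operatorname{span}\{p,p'\}$, and $W'=\beta W$ with

$$|\beta+2\gamma|\le2|\gamma|,\tag{15}$$

where we take $\beta=0$ if $W=0$. Since $\gamma$ is locally bounded, Lemma 6 gives $\phi=\lambda Ag$. The factor $\lambda=F/(g\cdot Ag)$ is locally Lipschitz.

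**Step 2: the exponent.** By Eq 10, Eq 15 becomes

$$\ell(3\ell+2\eta)\le0.$$

Apply Rademacher's and Fubini's theorems with a countable dense set of directions. At almost every $g$, this inequality then holds for all $u$, with $\ell=u\cdot\nabla\log\lambda$. Both $\ell$ and $\eta$ are linear in $u$, and $\eta=0$ forces $\ell=0$. Hence $\ell=-c(g)\eta$ with $c(3c-2)\le0$. In other words, almost everywhere,

$$\nabla\log\lambda=-c(g)\,\frac{A^Tg}{g\cdot Ag},\qquad0\le c(g)\le\tfrac23.\tag{16}$$

**Step 3: the two cases.** If $A$ is symmetric, put $r=\sqrt{g^TAg}$. Eq 16 reads $\nabla\log\lambda=-c\,\nabla\log r$. In polar coordinates for this norm, the angular derivatives of $\lambda$ vanish almost everywhere. Thus $\lambda=h(r)$ with $-\frac23\le rh'(r)/h(r)\le0$ almost everywhere, which is Eq 7.

If $A$ is not symmetric, consider the nowhere vanishing one-form $\alpha=\sum_{i,j}g_iA_{ij}\,dg_j$ on $\Omega$. Its exterior derivative $d\alpha$ is constant and nonzero. For smooth local vector fields $X,X'$ in $\ker\alpha$, Eq 16 gives $X\lambda=X'\lambda=0$. Hence $[X,X']\lambda=0$ as a distribution, and so almost everywhere.

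Since $\alpha([X,X'])=-d\alpha(X,X')$, it follows that $c\,d\alpha$ vanishes on $\ker\alpha$. Equivalently, $c\,\alpha\wedge d\alpha=0$ almost everywhere. The covectors whose wedge product with a fixed nonzero two-form vanishes form a space of dimension at most two. As $A$ is invertible and $d\ge3$, we have $\alpha\wedge d\alpha\ne0$ almost everywhere. Therefore $c=0$ almost everywhere, $\lambda$ is constant, and $\phi$ is linear. ∎
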